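# Belief Induced by Imprecise Observations: Exact Law, Polynomial-Time Computation and a Hidden Prior

Claude

*Autonomous unpublished manuscript*

### Abstract:

We determine the belief function induced, in the model of Dempster and Smets, by observations that only locate each outcome in some subset of a finite frame. It can be sampled, and its predictions approximated, in time polynomial in both the sample size and the size of the frame, however large the conflict. In large samples it converges to an explicit probability function, even on questions about which the data say nothing.

## 1. INTRODUCTION.

1) A chance set-up selects outcomes in $\Omega=\{1,\dots,K\}$ according to an unknown probability function. It is run $N$ times, and all You learn about trial $n$ is that its outcome lies in a set $A_n$. What should You believe about the probabilities, and about the next outcome?

Smets (1994) opens with a problem of this kind. Fifty draws from an urn give 15 black balls, 20 white ones, 10 red ones, and 5 reported only as 'not black'. He builds the belief function for one draw from the Hacking Frequency Principle and further requirements. But he combines several draws only when $K=2$, where every observation is either precise or vacuous. We treat every $K$ and every list of sets $A_n$.

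2) Smets' construction coincides with the structure of the second kind of Dempster (1966). For precise observations, its posterior focal elements are convex polytopes. Dempster (1972) found the Dirichlet laws of their extreme vertices. Jacob, Gong, Edlefsen and Dempster (2021) gave a Gibbs sampler for these polytopes, with a mixing bound for $K=2$. The computational burden was one reason why Lawrence et al. (2024) proposed a different model. We know of no earlier solution for arbitrary imprecise observations.

Two obstacles arise. First, the focal elements need no longer be convex. They are tropical polyhedra, and deciding whether one is empty amounts to solving a mean payoff game (Akian, Gaubert and Guterman 2012). Second, the conflict is enormous. The usual Monte Carlo method (Wilson 1991) discards the empty intersections, and for the fifty draws above it would keep a fraction of about $1.5\times10^{-20}$.

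3) Our results are the following.

- The posterior belief function is an explicit mixture, indexed by spanning trees (Theorem 1).
- It can be sampled, and its normalizing constant approximated to relative error $\varepsilon$, in time polynomial in $K$, $N$ and $1/\varepsilon$. No assumption is made on the data (Theorem 3). This is the main result. Exact computation is #P-hard (Theorem 4).
- When the data do not identify the probabilities, the model does not remain ignorant. It converges to a single probability function on the identified set, which we compute (Theorem 5). Some such loss of ignorance follows from the Hacking Frequency Principle alone (Theorem 6).

## 2. THE MODEL.

For $S\subseteq\Omega$, let $\mathbb P_S$ be the set of probability vectors that vanish outside $S$. On it, $dp$ is Lebesgue measure in any $|S|-1$ coordinates (the unit mass if $|S|=1$). We write $|z|$ for the sum of the coordinates of a vector $z$, and put $M=N+K$ and $\Omega_r=\{1,\dots,r\}$.

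The focal elements on $\mathbb P_\Omega\times\Omega$ for one trial are
$$\{(p,k): p_k/q_k\ge p_j/q_j\ \text{ for all } j\},$$
with $q$ uniform on $\mathbb P_\Omega$ (Smets 1994, equation 4.2). Only ratios matter, so for trial $n$ we replace $q$ by independent standard exponential variables $X_{n1},\dots,X_{nK}$.

Let $A_1,\dots,A_N$ be non-empty subsets of $\Omega$, with $N\ge1$. Let $C$ be the set of $z\in[0,\infty)^K$ such that
$$\max_{k\in A_n} z_k/X_{nk}=\max_{k\in\Omega} z_k/X_{nk}\qquad\text{for all } n. \tag{2.1}$$
This is a closed cone, stable under coordinatewise maxima. Dempster's rule gives the random focal element $F=C\cap\mathbb P_\Omega$. Put
$$Z=Z(A_1,\dots,A_N)=\Pr(F\neq\emptyset),$$
so that the conflict is $1-Z$. For an assertion $H\subseteq\mathbb P_\Omega$,
$$bel(H)=\Pr(F\subseteq H\mid F\ne\emptyset),\qquad pl(H)=\Pr(F\cap H\neq\emptyset\mid F\neq\emptyset).$$
Your beliefs about the next outcome are
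$$pl_\Omega(A)=\frac{Z(A_1,\dots,A_N,A)}{Z(A_1,\dots,A_N)},\qquad bel_\Omega(A)=1-pl_\Omega(\overline A). \tag{2.2}$$
The likelihood is $L(p)=\prod_n p(A_n)=\Pr(p\in F)$.

We encode the data as a directed graph whose vertices are the outcomes $k$ and the observations $n$:
$$n\to k\ \text{ if } k\in A_n,\qquad k\to n\ \text{ if } k\notin A_n.$$
Each pair $(n,k)$ carries exactly one arc, so this graph is a bipartite tournament.

For $r\in S\subseteq\Omega$, restrict the graph to $S$ and the observations. Let $\mathcal T(S,r)$ be the set of its spanning trees in which every vertex other than $r$ has exactly one outgoing arc. In such a tree all paths lead to $r$. The degree of a vertex $v$ in the tree is written $d_v$.

## 3. THE LAW OF THE FOCAL ELEMENTS.

Let $\mathcal E(S,r)$ be the event that $F$ meets $\mathbb P_S$ but not $\mathbb P_{S\setminus\{r\}}$. The events $\mathcal E(\Omega_r,r)$, $r=1,\dots,K$, partition the event $F\neq\emptyset$.

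On $\mathcal E(S,r)$, consider the vectors $z\in C$ that vanish outside $S$ and have $z_r=1$. They form a non-empty closed set. It is bounded, since normalizing an unbounded sequence would give a limit point in $F\cap\mathbb P_{S\setminus\{r\}}$. Being stable under maxima, it has a greatest element $z^*$. We call $z^*/|z^*|$ the *anchor*.

Describing vertices of tropical arrangements by trees is standard (Develin and Sturmfels 2004). Here we identify the trees that describe the anchor, and compute their probabilities.

**Theorem 1:** *Up to a null set, $\mathcal E(S,r)$ is the set of matrices*
$$X_{nk}=s_np_k+\xi_{nk}, \tag{3.1}$$
*where $p\in\mathbb P_S$ is positive on $S$, every $s_n>0$, and $\xi$ is zero on the arcs of some $T\in\mathcal T(S,r)$ and positive elsewhere. The representation is unique, and $p$ is the anchor. For each $T$, the law of $X$ becomes*
$$e^{-|s|-|\xi|}\prod_n s_n^{d_n-1}\prod_{k\in S}p_k^{d_k-1}\;dp\,ds\,d\xi. \tag{3.2}$$
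*Thus, given $T$, the anchor is Dirichlet$(d_k)_{k\in S}$, each $s_n$ is Gamma$(d_n)$, the non-zero $\xi_{nk}$ are standard exponential, and all are independent. Moreover*
$$Z=\sum_{r=1}^K\frac1{(N+r-2)!}\sum_{T\in\mathcal T(\Omega_r,r)}\ \prod_v (d_v-1)!\,. \tag{3.3}$$

**Proof.** Suppose $\mathcal E(S,r)$ holds. Let $p$ be the anchor, put $s_n=1/\max_k(p_k/X_{nk})$, and define $\xi\ge0$ by (3.1). Let $T$ consist of the arcs where $\xi$ vanishes.

An undirected cycle in $T$ would make the products of two disjoint sets of entries of $X$ equal. So $T$ is almost surely a forest. Every observation has an outgoing arc in $T$, because $p\in F$. So does every $k\in S\setminus\{r\}$. Otherwise $k$ would attain the right side of (2.1) only for those $n$ with $k\in A_n$, and $z^*_k$ could be increased slightly without leaving $C$.

This gives $N+|S|-1$ distinct arcs, and a forest on these vertices can have no more. Hence $T\in\mathcal T(S,r)$. Every $k\in S$ lies on an arc of $T$, so $p_k>0$.

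Conversely, let $X$ have the stated form. Each observation has an outgoing arc in $T$, so $p\in F$. Take a non-zero $z\in C$ vanishing outside $S$, and put $\lambda=\max_{k\in S}z_k/p_k$. Suppose $k\ne r$ attains this maximum, and let $k\to n\to j$ in $T$. Then $z_k/X_{nk}=\lambda/s_n$, so by (2.1) some $i\in A_n$ has $z_i/X_{ni}\ge\lambda/s_n$. But $z_i\le\lambda p_i$ and $X_{ni}\ge s_np_i$. Both must be equalities, so $i=j$ and $j$ attains the maximum too.

Following the tree, we find that $r$ attains it. Hence $z_r>0$ and $z/z_r\le p/p_r$. So $\mathcal E(S,r)$ holds and $p$ is the anchor. In particular $X$ determines $p$, and then $s$, $\xi$ and $T$.

It remains to change variables. On the arcs of $T$,
$$\log X_{nk}=\log(s_np_r)+\log(p_k/p_r).$$
As a linear map of the variables $\log(s_np_r)$ and $\log(p_k/p_r)$, $k\neq r$, this has determinant $\pm1$, as one sees by removing leaves. The volume element of these variables is $dp\,ds/(\prod_{k\in S}p_k\prod_ns_n)$. Multiplying by $\prod_{T}X_{nk}=\prod s_n^{d_n}\prod p_k^{d_k}$ gives the Jacobian. Since $\sum_{n,k}X_{nk}=|s|+|\xi|$, we obtain (3.2). Integration gives (3.3), because $\sum_{k\in S}d_k=N+|S|-1$. ∎

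We record three consequences.

1) Summing the inequality $z/z_r\le p/p_r$ over the coordinates shows that, on $\mathcal E(\Omega,r)$, the anchor minimizes the $r$-th coordinate over $F$.

2) Assume that $S$ meets every $A_n$, since otherwise $\mathcal T(S,r)$ is empty. Give the vertices the weights $w_k=p_k$ and $w_n=s_n$, and give each arc the weight of its head. The total weight $o_v$ leaving a vertex is
$$o_n=p(A_n),\qquad o_k=\tau_k(s):=\sum_{n:\,k\notin A_n}s_n .$$
Let $\Lambda$ be the matrix, indexed by the vertices other than $r$, with $\Lambda_{vv}=o_v$, with $\Lambda_{uv}=-w_v$ if $u\to v$, and with zeros elsewhere. The matrix-tree theorem (Tutte 1948) says that $\det\Lambda$ is the sum, over $T\in\mathcal T(S,r)$, of the product of the arc weights. That product is $p_r\prod_vw_v^{d_v-1}$.

So on $\mathcal E(S,r)$ the anchor has the unnormalized density $g_{S,r}(p)=\mathbb E[\det\Lambda]/p_r$, the expectation being over independent standard exponentials $s_n$. Eliminate the observations by a Schur complement, and apply the matrix-tree theorem again:
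$$g_{S,r}(p)=\frac{L(p)}{p_r}\;\mathbb E\sum_U\ \prod_{(k\to j)\in U}\Big(p_j\sum_{n:\ j\in A_n,\ k\notin A_n}\frac{s_n}{p(A_n)}\Big). \tag{3.4}$$
Here $U$ runs over all trees on $S$, directed towards $r$.

3) Take Smets' sample, without prior knowledge. Number black, white and red as 3, 1 and 2, and let $b=15$ be the number of black balls. Only $r=3$ contributes, and (3.4) gives
$$g_{\Omega,3}(p)=b(b+31)\;p_3^{\,b-1}p_1^{20}p_2^{10}(p_1+p_2)^5 .$$
So the least value of $P(\text{black})$ on $F$ is Beta$(15,37)$. Adding one observation and using (2.2),
$$bel_\Omega(\text{black})=15/52,\qquad pl_\Omega(\text{black})=94/299 .$$

## 4. IMPACT OF THE TOURNAMENT STRUCTURE.

Formula (3.3) can have exponentially many terms. We now show that, up to a polynomial factor, the requirement that $T$ have no cycle can be dropped. The sum then splits into two tractable integrals.

If some outcome lies in every $A_n$, the corresponding vertex of $\mathbb P_\Omega$ is always in $F$, and $Z=1$. In this section we assume $\bigcap_nA_n=\emptyset$, so that every $\tau_k$ is positive. Put
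$$B(S)=\int_{\mathbb P_S}L(p)\,dp\ \int_{(0,\infty)^N}e^{-|s|}\prod_{k\in S}\tau_k(s)\,ds,\qquad B=\sum_{r=1}^KB(\Omega_r).$$
Then $B(S)>0$ exactly when $S$ meets every $A_n$, which forces $|S|\ge2$. In that case let $\nu_S$ be the law of $(p,s)$ proportional to the integrand. Under $\nu_S$, the vector $p$ has the Bayesian posterior law for the uniform prior on $\mathbb P_S$.

Given $(p,s)$, let each vertex $u\ne r$ independently choose one outgoing arc, taking $u\to v$ with probability $w_v/o_u$. Call this the *random choice*. It produces a given $T\in\mathcal T(S,r)$ with probability
$$\pi(T\mid p,s)=\frac{p_r\prod_vw_v^{d_v-1}}{L(p)\prod_{k\in S\setminus\{r\}}\tau_k}.$$
Therefore (3.2) equals
$$\frac{B(S)}{p_r\tau_r}\;\nu_S(dp,ds)\;\pi(T\mid p,s)\;e^{-|\xi|}d\xi. \tag{4.1}$$
The probability that the random choice is a tree is $\alpha=\det\Lambda/\prod_{v\neq r}o_v$. In a general directed graph such a probability can be exponentially small for every root. In our graph it cannot.

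**Lemma:** *Let $B(S)>0$, and let $r$ be an element of $S$ that lies in the largest number of sets $A_n$. Write $p_{\min}=\min_{k\in S}p_k$ and $s_{\min}=\min_ns_n$. Then*
$$\alpha\ \ge\ \frac{p_r\,p_{\min}\,s_{\min}}{3|s|}.$$

The proof adapts a classical observation: a tournament matrix is skew-symmetric up to a diagonal term and a term of rank one (see Brauer and Gentry 1968).

**Proof.** Call $k\in S\setminus\{r\}$ a *twin* if it lies in exactly the same sets $A_n$ as $r$. If $k$ is not a twin, the choice of $r$ provides an $n$ with $k\to n\to r$. If $k$ is a twin, it has an arc to some $n$ with $r\notin A_n$, and that $n$ has an arc to a non-twin. Every observation has an outgoing arc. So $r$ can be reached from every vertex. It follows that $\Lambda$ is invertible and, by the geometric series, that $\Lambda^{-1}$ has non-negative entries.

Let $\mathbf a$ be the vector equal to 1 on the observations and 0 on the outcomes. Let $\mathbf b$ be equal to $p_k$ on the outcomes $k\neq r$ and 0 on the observations. The matrix $\Lambda+\mathbf a\mathbf b^{\top}$ has the same diagonal as $\Lambda$. Its other non-zero entries are $p_k$ at $(n,k)$ and $-s_n$ at $(k,n)$, for $k\notin A_n$.

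Multiply each row $v$ by $w_v$. The result is a positive diagonal matrix plus a skew-symmetric one. Its determinant is at least the product of its diagonal entries, because all principal minors of a real skew-symmetric matrix are non-negative. With $x^{\top}=\mathbf b^{\top}\Lambda^{-1}\ge0$, we get
$$\prod_{v\ne r}o_v\ \le\ \det(\Lambda+\mathbf a\mathbf b^{\top})=\Big(1+\sum_nx_n\Big)\det\Lambda .$$
Thus $\alpha\ge1/(1+\sum_nx_n)$.

The equations $x^{\top}\Lambda=\mathbf b^{\top}$, with $k$ ranging over $S\setminus\{r\}$, read
$$x_n\,p(A_n)=s_n\sum_{k\notin A_n}x_k,\qquad x_k\tau_k=p_k\Big(1+\sum_{n:\,k\in A_n}x_n\Big). \tag{4.2}$$
Adding them all gives $p_r\sum_{n:\,r\in A_n}x_n=1-p_r$.

For a twin, the second equation becomes $x_k\tau_k=p_k/p_r$. So the twins contribute at most $1/(p_rs_{\min})$ to $\sum_kx_k$. Each non-twin appears in the first equation for some $n$ with $r\in A_n$. Summing over these $n$ shows that the non-twins also contribute at most $1/(p_rs_{\min})$.

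Finally, the first equation gives
$$\sum_nx_n\le\frac{|s|}{p_{\min}}\sum_kx_k\le\frac{2|s|}{p_r\,p_{\min}\,s_{\min}},$$
and the lemma follows. ∎

**Theorem 2:** *If $\bigcap_nA_n=\emptyset$, then $\;B/M^6\le Z\le32\,M\,B$.*

**Proof.** Take $S$ and $r$ as in the lemma, and put $m=N+|S|\le M$. Under $\nu_S$, the variables $p$, $t=s/|s|$ and $|s|$ are independent, and $|s|$ is Gamma$(m)$. Expanding the products shows that $p$ and $t$ are mixtures of Dirichlet vectors whose parameters are positive integers with sum $m$.

If such a Dirichlet vector has $j$ coordinates, its smallest coordinate has mean at least $1/(jm)$. Indeed, multiplying it by an independent Gamma$(m)$ variable gives $j$ independent gamma variables. Each dominates a standard exponential, so their minimum has mean at least $1/j$.

By (4.1), the lemma and $\tau_r\le|s|$,
$$Z\ge\Pr\mathcal E(S,r)=B(S)\,\mathbb E_{\nu_S}\frac{\alpha}{p_r\tau_r}\ge\frac{B(S)}3\,\mathbb E_{\nu_S}\frac{p_{\min}t_{\min}}{|s|}\ge\frac{B(S)}{3KNM^3}.$$
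Sum over $S=\Omega_1,\dots,\Omega_K$ and use $3K^2N\le M^3$. This gives the lower bound.

Now let $r\in S$ be arbitrary, and condition (3.2) on $T$. Then $p_r$ is distributed as an order statistic of $N+|S|-2$ uniform variables, so $\Pr(p_r<y)\le My$. Also $\tau_r$ dominates a standard exponential, so $\Pr(\tau_r<y)\le y$. Taking $y=\sqrt{\eta/M}$ and $y=\sqrt{\eta M}$ respectively,
$$\Pr(p_r\tau_r<\eta\mid T)\le2\sqrt{M\eta}. \tag{4.3}$$
With $\eta=1/(16M)$, at least half the mass of (4.1) lies where $1/(p_r\tau_r)\le16M$. Hence $\Pr\mathcal E(S,r)\le32M\,B(S)$. Summing over the events $\mathcal E(\Omega_r,r)$ gives the upper bound. ∎

## 5. COMPUTATION IN POLYNOMIAL TIME.

Running time counts operations on real numbers and draws of standard random variables.

**Theorem 3:** *There are randomized algorithms which, given any non-empty $A_1,\dots,A_N\subseteq\Omega$ and any $\varepsilon,\delta\in(0,1)$, run in time polynomial in $K$, $N$, $1/\varepsilon$ and $\log(1/\delta)$, and produce:*

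*(a) a matrix $X$, and hence a focal element, whose law is within total variation distance $\varepsilon$ of the law of $X$ given $F\neq\emptyset$;*

*(b) a number that lies between $(1-\varepsilon)Z$ and $(1+\varepsilon)Z$ with probability at least $1-\delta$.*

We use the following result (Dyer, Frieze and Kannan 1991; Kannan, Lovász and Simonovits 1997). Suppose a convex body is given by a membership test, an inner ball and an outer ball. Then one can sample it uniformly up to total variation $\varepsilon$, and estimate its volume up to relative error $\varepsilon$ with probability $1-\delta$. The time is polynomial in the dimension, the ratio of the radii, $1/\varepsilon$ and $\log(1/\delta)$.

**Proof.** If $\bigcap_nA_n\neq\emptyset$, then $Z=1$ and $X$ is drawn without conditioning. Otherwise put $\eta=\varepsilon^2/(64M)$. One *attempt* consists of five steps.

1. Choose $r$ with probability $B(\Omega_r)/B$, and put $S=\Omega_r$.
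2. Draw $(p,s)$ from $\nu_S$.
3. Make the random choice. Fail unless it is a tree $T\in\mathcal T(S,r)$.
4. Continue with probability $\min\{1,\eta/(p_r\tau_r)\}$, and fail otherwise.
5. Draw standard exponentials $\xi_{nk}$ off $T$, and output the matrix (3.1).

By Theorem 1 and (4.1), the output of an attempt has density
$$\frac{\eta}{B}\,\min\Big\{1,\frac{p_r\tau_r}{\eta}\Big\}$$
with respect to the law of $X$ restricted to $F\neq\emptyset$. By (4.3), given $F\ne\emptyset$, the minimum equals 1 with probability at least $1-\varepsilon/4$. So the output of a successful attempt is within $\varepsilon/4$ of the required law. The probability $\kappa$ of success satisfies
$$(1-\varepsilon/4)\,Z\ \le\ \kappa B/\eta\ \le\ Z. \tag{5.1}$$
Theorem 2 then gives $\kappa\ge\kappa_0:=\eta/(2M^6)$.

To carry out steps 1 and 2, discard those $S$ that miss some $A_n$. For the others, define the polytopes
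$$Y_S=\{(p,y):\ p\in\mathbb P_S,\ \ 0\le y_n\le p(A_n)\text{ for all }n\},$$
$$Y'_S=\{(t,y):\ t\ge0,\ |t|=1,\ \ 0\le y_k\le\tau_k(t)\text{ for all }k\in S\}.$$
Drop one coordinate of $p$ and one of $t$. Each polytope then lies in a unit cube of dimension less than $M$. Each contains a ball of radius $1/(8M^2)$, centered at the barycenter of the simplex with all coordinates of $y$ equal to $1/(2M)$. Moreover
$$B(S)=(N+|S|-1)!\;\mathrm{vol}(Y_S)\,\mathrm{vol}(Y'_S).$$
Independent uniform points of the two polytopes give $p$ and $t$. Multiplying $t$ by an independent Gamma$(N+|S|)$ variable gives $s$.

Apply the cited algorithms with accuracy $c\varepsilon\kappa_0$ and total failure probability $c\varepsilon$, for a small absolute constant $c$. When the volume estimates succeed, the law of an attempt changes by $O(c\varepsilon\kappa_0)$. So $\kappa$ changes by a relative amount $O(c\varepsilon)$, and the law of a successful output by $O(c\varepsilon)$.

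For (a), return the first success among $O(\kappa_0^{-1}\log(2/\varepsilon))$ attempts, or an arbitrary matrix if there is none. For (b), estimate $\kappa$ by the frequency of success in $O(\kappa_0^{-1}\varepsilon^{-2})$ attempts, and use (5.1). By Chebyshev's inequality the result is accurate with probability at least $3/4$. Take the median of $O(\log(2/\delta))$ independent runs. ∎

The algorithm never has to test whether a focal element is empty, because it builds each one around its anchor. Two applications follow.

1) By (2.2), for every $A\subseteq\Omega$ we obtain $pl_\Omega(A)$ with relative error $\varepsilon$, and $bel_\Omega(A)$ with absolute error $\varepsilon$, in polynomial time.

2) Suppose $\bigcap_nA_n=\emptyset$. The last coordinate of the anchor is the least value of $p_K$ on $F$. Any outcome can be numbered last, so $bel(\{p:p_k\ge a\})$ is obtained with absolute error $\varepsilon$ for any $k$ and $a$.

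Dempster's rule is #P-complete for general inputs (Orponen 1990). Exact computation remains hard for the special inputs considered here.

**Theorem 4:** *Computing the rational number $Z$ exactly is #P-hard.*

**Proof.** For $\omega\in A_1\times\dots\times A_N$, let $N_k(\omega)$ count the entries equal to $k$. Put $R=\sum_\omega\prod_kN_k(\omega)!$, and write $m^{(j)}=m(m+1)\cdots(m+j-1)$.

Add a new outcome $K+1$ and $m\ge1$ observations $\{K+1\}$, and call the new normalizing constant $Z_m$. In (3.3) only the root $K+1$ contributes, and it has degree $m$. Suppose $j$ given outcomes point to new observations. Summing the factors $(d_n-1)!$ of the new observations, multiplied together, over all ways of doing so gives $m^{(j)}$. Hence
$$Z_m\,\frac{(N+m+K-1)!}{(m-1)!}=\sum_{j=0}^Kc_j\,m^{(j)},$$
where the $c_j$ do not depend on $m$, and $c_K=R$. Interpolation recovers $R$.

Next add $a-1$ precise observations of each of the $K$ original outcomes. This replaces $R$ by $((a-1)!)^K\sum_\omega\prod_ka^{(N_k(\omega))}$. The sum is a polynomial of degree $N$ in $a$, so it too can be recovered. Its value at $a=-1$ is $(-1)^N$ times the number of $\omega$ with distinct entries. For $N=K$ this number is the permanent of the 0–1 matrix with rows $A_n$, which is #P-hard to compute (Valiant 1979). ∎

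## 6. THE CASE WHERE $N\to\infty$.

Fix $\Omega$ and a family $\mathcal A\ne\{\Omega\}$ of non-empty subsets. Suppose the outcome $k$ is reported as the set $A\ni k$, $A\in\mathcal A$, with probability $\gamma_A>0$, where $\sum_{A\ni k}\gamma_A=1$ for each $k$. This is coarsening at random (Heitjan and Rubin 1991).

Let the true probability vector $p^0$ be positive. The number $N_A$ of reports equal to $A$ then satisfies, almost surely,
$$N_A/N\to\gamma_A\,p^0(A). \tag{6.1}$$
The data cannot distinguish between the points of the *identified set*
$$I=\{p\in\mathbb P_\Omega:\ p(A)=p^0(A)\text{ for all }A\in\mathcal A\}.$$
One might therefore expect Your belief to tend to the one whose only focal element is $I$. Instead, the focal elements shrink to points.

Put $c_{jk}=1-\sum_{A\supseteq\{j,k\}}\gamma_A$. This is the chance that the report of $j$ excludes $k$, and it is symmetric. Define
$$h(p)=\sum_U\ \prod_{\{j,k\}\in U}c_{jk}\ \prod_{k\in\Omega}p_k^{\deg_U(k)-1},$$
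where $U$ runs over the trees on $\Omega$. Take $A\in\mathcal A$ other than $\Omega$. Then $c_{jk}>0$ for all $j\in A$ and $k\notin A$, so $h(p)>0$ for positive $p$. Let $\mu$ be the probability function on $I$ whose density is proportional to $h$, relative to Lebesgue measure in the dimension of $I$.

**Theorem 5:** *Assume (6.1), and condition on $F\neq\emptyset$. Then the diameter of $F$ tends to 0 in probability, and any point selected in $F$ converges in law to $\mu$. In particular, for every open or closed $H\subseteq\mathbb P_\Omega$ with $\mu(\partial H)=0$,*
$$\lim bel(H)=\lim pl(H)=\mu(H).$$

**Proof.** Put $\tilde L(p)=\prod_{A\in\mathcal A}p(A)^{N_A-K}$. Each term of (3.4) has fewer than $K$ denominators $p(A)$, and contains a factor $p_r$. The joint moments of the variables $N^{-1}\sum_{n:A_n=A}s_n$ tend to those of the constants $\gamma_Ap^0(A)$. Hence
$$g_{S,r}=N^{|S|-1}\,\tilde L\;\psi_{S,r,N}, \tag{6.2}$$
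where the $\psi_{S,r,N}$ are polynomials of bounded degree with convergent coefficients. For $S=\Omega$ and $p\in I$, the innermost sum of (3.4), divided by $N$, tends to $c_{jk}$. So on $I$ the limit of $\psi_{\Omega,r,N}$ is a positive constant times $h$, whatever $r$ is.

Let $\Phi(p)=(p(A))_{A\in\mathcal A}$, and let $D$ be the dimension of $Q=\Phi(\mathbb P_\Omega)$. The point $q^0=\Phi(p^0)$ is in the relative interior of $Q$. Since $\sum_A\gamma_Aq_A=1$ on $Q$, it is the unique maximizer there of $\sum_A\gamma_Aq^0_A\log q_A$.

As a function of $q=\Phi(p)$, $N^{-1}\log\tilde L$ is strongly concave on $Q$, uniformly for large $N$. Its second derivatives are bounded near $q^0$, and its maximizer $q_N$ tends to $q^0$. With $\lambda_N=\max\tilde L$, there are therefore constants $c,c'>0$ such that
$$\lambda_Ne^{-c'N\|\Phi(p)-q_N\|^2}\le\tilde L(p)\le\lambda_Ne^{-cN\|\Phi(p)-q_N\|^2}. \tag{6.3}$$
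The upper bound holds everywhere, and the lower bound holds when $\Phi(p)$ is near $q^0$.

Because $I$ meets the interior of $\mathbb P_\Omega$, the integral of a continuous function over the fiber $\mathbb P_\Omega\cap\Phi^{-1}(q)$ is continuous at $q=q^0$. So (6.3) shows that $\int\tilde L\,dp$ has exact order $\lambda_NN^{-D/2}$, and that $\tilde L\,dp$, once normalized, tends to the uniform law on $I$. By (6.2), $\Pr\mathcal E(\Omega,r)$ has exact order $\lambda_NN^{K-1-D/2}$, and given this event the anchor tends in law to $\mu$.

If $|S|=K-j$ with $j\ge1$, then $\Phi(\mathbb P_S)$ has dimension at least $D-j$. The upper bound in (6.3) gives
$$\Pr\mathcal E(S,r')=O\big(\lambda_NN^{K-j-1-(D-j)/2}\big),$$
which is smaller by a factor $N^{-j/2}$. We may number any outcome last in the partition of section 3. Hence $\Pr(\mathcal E(\Omega,r)\mid F\neq\emptyset)\to1$ for every $r$.

Finally, let $m_k$ be the least value of $p_k$ on $F$. By consequence 1 of Theorem 1, the conditional mean of $m_k$ tends to $\int p_k\,d\mu$. So the conditional mean of $1-\sum_km_k$ tends to 0. Every $p\in F$ dominates $(m_1,\dots,m_K)$, so the $\ell_1$ diameter of $F$ is at most $2(1-\sum_km_k)$. Since $F$ contains the anchor, the theorem follows. ∎

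Some consequences follow.

1) Suppose every ball is reported only as 'black' or 'not black'. Then $h(p)=p(\text{black})$ is constant on $I$. Your belief that there are at most 99 times as many red balls as white ones tends to $0.99$, although no report ever distinguished red from white.

2) The law $\mu$ need not be uniform. Let an outcome be a patient's pair of binary responses to two treatments, and let a fair coin decide which response is observed. Then $c_{jk}$ is $1/2$ if $j$ and $k$ share a response, and 1 otherwise. Suppose both success rates are $1/2$. Then $I$ is parametrized by the unobservable correlation $\rho\in[-1,1]$ of the two responses. Summing over the 16 trees gives $h=(9-\rho^2)/32$. Your limiting belief about $\rho$ is the probability density $3(9-\rho^2)/52$.

3) Suppose You also know that the probability function lies in a closed set $\mathcal P$ with $\mu(\partial\mathcal P)=0<\mu(\mathcal P)$. Then the limit is $\mu(\cdot\mid\mathcal P)$, again a single probability function.

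Bayesian posteriors behave in this way because they inherit a prior on the identified set (Poirier 1998). Here no prior was supplied. Nor can the phenomenon be removed altogether by changing the shape of the focal elements.

**Theorem 6:** *Let $K\ge3$. Take any belief function on $\mathbb P_\Omega\times\Omega$ that satisfies the Hacking Frequency Principle in Smets' sense: for each $p$, the section of the focal element at $p$ is almost surely a single outcome $f(p)$, with law $p$. Then there are an outcome $k$ and $p\neq p'$, with $p_k=p'_k=1/2$, for which the following holds. Given the knowledge $\mathcal P=\{p,p'\}$ and any $N$ observations of the form '$k$' or 'not $k$', the normalized masses satisfy*
$$m(\{p\})=m(\{p'\}),\qquad m(\{p,p'\})\le(2/3)^N .$$

**Proof.** We use a triangle argument familiar from correlated sampling (see Bavarian et al. 2020). Let $p^{ij}$ be uniform on $\{i,j\}$. For $\{i,j,k\}=\{1,2,3\}$, let $G_k$ be the event $f(p^{ik})=f(p^{jk})=k$. These three events are disjoint, so some $G_k$ has probability $\beta\le1/3$.

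Take $p=p^{ik}$ and $p'=p^{jk}$. Either observation is compatible with each of $p$ and $p'$ with probability $1/2$, and with both with probability $\beta$. So the two singletons have equal masses, and
$$m(\{p,p'\})=\frac{\beta^N}{2^{1-N}-\beta^N}\le(2\beta)^N. \qquad ∎$$

The number $\beta$ is Your initial belief in $k$, given $\mathcal P$. Smets (1994, section 4) remarked that his model gives it the value $1/3$, although the chance of $k$ is known to be $1/2$. The proof shows that no model satisfying the principle exceeds $1/3$ for all three outcomes.

## 7. CONCLUSIONS:

1) Inference from imprecise observations in the model of Dempster and Smets has an exact solution on every finite frame. Its focal elements can be sampled and its predictions approximated in polynomial time.

2) Theorem 3 starts from ignorance about the probabilities. Prior knowledge $\mathcal P$ can be added by intersecting the sampled focal elements with $\mathcal P$ and discarding the empty ones. This takes about $1/pl(\mathcal P)$ samples and intersection tests per element kept. We do not claim a polynomial bound for arbitrary $\mathcal P$, and we have not optimized the exponents.

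3) Belief functions are meant to keep ignorance distinct from probability. With many imprecise observations, this model erases the distinction on the identified set, and behaves as if it had started from the prior density proportional to $h$. By Theorem 6, a model that always preserves ignorance between indistinguishable hypotheses must give up either Smets' form of the Hacking Frequency Principle or the combination of trials by Dempster's rule.
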